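\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand*{\real}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Minimum Equivalent Precedence Relation Systems\\ with Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how few inequalities $x_i-x_j\le c_{ij}$ are needed to describe a precedence relation system on $N$ variables when auxiliary variables may be introduced and then projected out. Without auxiliary variables the minimum is computable in polynomial time [Sou 2015], and it exceeds the new minimum by a factor of at most $2N$. It is shown that this trivial guarantee is essentially the best possible, provided that there are pseudorandom functions with polynomial-size branching programs (as there are if factoring Blum integers is hard). Under this assumption, no polynomial-time algorithm can tell systems that need at most $N^{1+\varepsilon}$ relations from systems that need at least $N^{2-\varepsilon}$, even if every $c_{ij}$ is zero. The same gap applies to rectifier networks and to dummy arcs in project networks. Under $\mathrm{P}\ne\mathrm{NP}$ alone, approximation within $N^{1/2-\varepsilon}$ is excluded. The main tool is an unconditional construction, in which a precedence graph of nearly linear size runs a small branching program on all source-sink pairs at once, on top of a quadratic cost. The construction also shows that the $n^2$ relations $x_p-y_q\le P(p,q)$, $0\le p,q<n$, can be replaced exactly by $n^{1+o(1)}$ relations, for every real polynomial $P$ of fixed degree.
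\end{abstract}

\section{Introduction}

\subsection{Statement of problem}
A precedence relation system $G=(V,E,c)$ on $N=|V|$ real variables consists of the inequalities
\begin{equation}\label{eqn:sys}
x_i-x_j\le c_{ij},\qquad (i,j)\in E .
\end{equation}
The numbers $c_{ij}$ are its time lags. The system is called \emph{unweighted} if they are all zero. All systems in this paper are assumed to have a solution, and to have no self-loops or parallel relations.

Sou \cite{Sou} considers two ways of shortening (\ref{eqn:sys}). Finding a smallest equivalent subset of the relations is NP-hard. If new relations between the same variables are permitted, a smallest equivalent system, called an \emph{equivalent reduction}, can be found in $O(N^3)$ time. Both problems keep the set of variables fixed, and this can be costly. For example, the $n^2$ relations $x_p\le y_q$ form their own equivalent reduction, although the $2n$ relations $x_p\le z\le y_q$ impose the same condition on $x$ and $y$. We remove this remaining restriction.

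\begin{definition}[Extension]\label{def:ext}
A precedence relation system $H$ whose variables include those of $G$ is an extension of $G$ if, for every $x\in\real^V$,
\[
\text{$x$ satisfies $G$}\iff\text{$x$ is the restriction of a solution of $H$}.
\]
The least number of relations in an extension of $G$ is denoted $\rho(G)$.
\end{definition}

{\bf The minimum extension problem:} given $G$, determine $\rho(G)$. An algorithm approximates the problem within a factor $\alpha$ if it returns a number between $\rho(G)$ and $\alpha\rho(G)$. A randomized algorithm has to succeed with probability at least $2/3$. Hardness of estimating $\rho(G)$ implies hardness of finding a small extension.

\subsection{Main contributions and previous works}

We prove the following, where $\varepsilon>0$ is an arbitrary constant.
\begin{enumerate}
\item Suppose that there are pseudorandom functions with polynomial-size branching programs (Assumption~\ref{asm:prf}). Then the minimum extension problem cannot be approximated within $N^{1-\varepsilon}$ in randomized polynomial time, even for unweighted systems (Theorem~\ref{thm:hard}). The exponent is optimal, because the equivalent reduction already achieves the factor $2N$.
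\item A quadratic function of the digits of $p$ and $q$, perturbed by sufficiently small multiples of the outputs of small branching programs, is the distance function of a graph of nearly linear size (Theorem~\ref{thm:sim}). This result is unconditional, and it is the source of the first and the third.
\item For every real polynomial $P$ of degree at most $D$, the system $x_p-y_q\le P(p,q)$, $0\le p,q<n$, has an extension with $n\,2^{O_D(\sqrt{\log n\log\log n})}$ relations (Theorem~\ref{thm:poly}). Its equivalent reduction has $n^2$ relations.
\item Approximation within $N^{1/2-\varepsilon}$ is NP-hard (Theorem~\ref{thm:np}). This weaker bound follows by combining known results \cite{CHHK,Find,KRS}. It is included to show what holds without a cryptographic assumption.
\end{enumerate}

For unweighted systems, the equivalent reduction is the transitive reduction of Aho, Garey and Ullman \cite{AGU}. Extensions of unweighted bipartite systems correspond to rectifier networks, also called OR-circuits, which go back to Lupanov \cite{Lupanov} and are surveyed in \cite{JS}. The earlier hardness results that we know for this problem are NP-hardness of its project network version \cite{KD} and APX-hardness of its circuit version \cite{AM}. A related problem for undirected metrics is connected to graph coloring in \cite{Feder}. Covering a matrix with the fewest rectangles is hard to approximate within a nearly linear factor \cite{CHHK}, but that objective counts the nodes of a single auxiliary layer. Here edges are counted and the depth is unrestricted.

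Using pseudorandom functions against a minimization problem is an idea from the theory of natural proofs \cite{RR}; see \cite{GS} for an application to automata. For linear circuits over a field, random-looking matrices with nearly linear circuits are constructed, under cryptographic assumptions, in \cite{BN,VZ}. These arguments do not transfer directly to graphs, where paths cannot cancel. A relation $S$ with no $(k+1)\times(k+1)$ rectangle needs $|S|/k^2$ edges, however easy its membership test may be \cite{JS}. We avoid this obstacle by placing the function on a sphere and filling in the interior, in the spirit of the slice functions of monotone circuit complexity \cite{Berkowitz}.

Two ingredients of our construction are known. Strict convexity is used to make straight paths unique in the graphs of Hesse \cite{Hesse} and of Abboud and Bodwin \cite{AB}, in the manner of Behrend \cite{Behrend}. Those graphs also move groups of coordinates in turn, as do the transport networks of \cite{ABGV}. We use each repeated move of a coordinate as a fresh reading of the endpoints of the path, and we nest the moves so that coordinates of very different weights can be read reliably. Regarding the third contribution, the closest published result that we know is the graph with $O(n\log n)$ edges for a unit-Monge matrix \cite{CGMW}. Polynomial matrices need not be unit-Monge, or even Monge.

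\subsection{Application motivations}
In a schedule, an auxiliary variable is a milestone that has no task attached to it. In an activity-on-arc diagram of a project, the same role is played by events and dummy arcs, and minimizing the number of dummy arcs is a classical problem \cite{KD}. Under Assumption~\ref{asm:prf}, Corollary~\ref{cor:other} rules out an approximation factor of $N^{1-\varepsilon}$ for that problem as well.

An acyclic extension is also a fixed dynamic program for the map that sends $f$ to the function $q\mapsto\min_p\,(f(p)+C(p,q))$. It uses one addition and at most one minimum operation per edge. Theorem~\ref{thm:poly} gives such a program of nearly linear size whenever $C$ is a polynomial of fixed degree in the two indices.

\subsection{Organization}
Section~\ref{sec:graph} restates the problem in terms of distances. Section~\ref{sec:sim} contains the simulation of branching programs. Section~\ref{sec:complexity} derives the hardness results, and Section~\ref{sec:poly} treats polynomial time lags. Section~\ref{sec:conclusion} records what remains open.

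\section{Graph interpretation of the problem}\label{sec:graph}
Section~\ref{subsec:dist} characterizes extensions by distances. Section~\ref{subsec:networks} introduces the bipartite systems used in the rest of the paper. Logarithms have base two, and $[n]=\{0,1,\ldots,n-1\}$.

\subsection{Extensions and distances}\label{subsec:dist}
We identify $G$ with the directed graph that has an edge $(i,j)$ of weight $c_{ij}$ for each relation. Let $d_G(i,j)$ be the least weight of a walk from $i$ to $j$, or $\infty$ if there is none. Two standard facts are needed. A set of precedence relations has a solution if and only if its graph has no negative cycle \cite{CLRS}. In that case, it implies $x_i-x_j\le b$ if and only if $d_G(i,j)\le b$ \cite[Lemma~2]{Sou}.

\begin{lemma}\label{lem:dist}
A system $H$ whose variables include $V$ is an extension of $G$ if and only if $d_H(i,j)=d_G(i,j)$ for all $i,j\in V$.
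\end{lemma}
\begin{proof}
If $H$ is an extension, the two systems imply the same inequalities $x_i-x_j\le b$ on $V$, so the distances agree.

Suppose that the distances agree. A solution of $H$ satisfies $x_i-x_j\le d_G(i,j)\le c_{ij}$ for $(i,j)\in E$. Conversely, let $x$ satisfy $G$. Add to $H$ a node $o$, together with edges $(i,o)$ of weight $x_i$ and $(o,i)$ of weight $-x_i$ for all $i\in V$. A cycle $o\to i\leadsto j\to o$ has weight at least $-x_i+d_G(i,j)+x_j\ge0$. Hence the enlarged system has a solution. After translating it so that the variable $o$ is zero, it agrees with $x$ on $V$.
\end{proof}

\begin{remark}\label{rmk:trivial}
Suppose that $N'$ variables occur in the relations of $G$. By Lemma~\ref{lem:dist}, each of them meets an edge of every extension, so $\rho(G)\ge N'/2$. An equivalent reduction has at most $N'(N'-1)$ relations. It is therefore within a factor $2N$ of $\rho(G)$.
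\end{remark}

\subsection{Networks for matrices and relations}\label{subsec:networks}
A matrix $C$ with entries in $\real\cup\{\infty\}$ defines the system with one relation $x_p-y_q\le C(p,q)$ for each finite entry. We call its variables rows and columns. By Lemma~\ref{lem:dist}, an equivalent system without auxiliary variables can only have edges from rows to columns, and so it needs an edge for every finite entry.

\begin{definition}[Network]
A network for $C$ is an acyclic edge weighted graph in which each row is a node with no incoming edge, each column is a node with no outgoing edge, and the distance from row $p$ to column $q$ is $C(p,q)$. Its size is its number of edges.
\end{definition}

By Lemma~\ref{lem:dist}, a network is an extension. Multiplying $C$ by a positive number, or adding terms $f(p)+g(q)$, requires only a change of edge weights. A union of networks that share only rows and columns is a network for the entrywise minimum of their matrices.

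A relation $S\subseteq[n]^2$ defines the unweighted system $x_p\le y_q$, $(p,q)\in S$, on $N=2n$ variables. We write $\rho(S)$ for its minimum extension size. A \emph{rectifier network} for $S$ is a network for this system with all weights zero. In every extension, weighted or not, row $p$ reaches column $q$ exactly when $(p,q)\in S$. Also, no row reaches another row, and no column reaches another column.

\begin{lemma}\label{lem:count}
For an integer $R$ with $n\le R\le n^2$, at most $(5n^2)^{2R}$ relations $S\subseteq[n]^2$ satisfy $\rho(S)\le R$.
\end{lemma}
\begin{proof}
The edges of an extension determine $S$, regardless of their weights. After isolated auxiliary nodes are deleted, at most $2n+2R\le4n^2$ nodes remain. There are at most $(16n^4+1)^R$ sets of at most $R$ edges on that many nodes.
\end{proof}

\section{Simulation of branching programs}\label{sec:sim}
Section~\ref{subsec:simstatement} states the simulation theorem, and Section~\ref{subsec:simproof} constructs and analyzes the network.

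The difficulty is that a node in a network of nearly linear size can remember only about $\log n$ bits, while a pair $(p,q)$ has $2\log n$ bits. Our paths therefore guess one digit of $p$ and of $q$ at a time, use the guess, and forget it. A convex cost makes inconsistent guesses more expensive than anything they can gain.

\subsection{Statement of the simulation}\label{subsec:simstatement}
A \emph{branching program} is an acyclic graph with an accepting node, a rejecting node, and some query nodes, one of which is the start node. A query node reads one input bit and has one outgoing edge for each value of that bit. The program outputs $1$ if it accepts and $0$ if it rejects. Its size is its number of nodes.

Let $K\ge2$ be a power of two, let $m\ge1$, and put $n=K^m$. For $p\in[n]$ write
\[
p=\sum_{j=0}^{m-1}p_jK^j\quad(p_j\in[K]),\qquad p_{<j}=\sum_{i<j}p_iK^i .
\]
Each bit of $p$ belongs to exactly one digit $p_j$.

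\begin{definition}[Test]
Let $j\in[m]$. A branching program on the bits of $(p,q)$ is an \emph{entry test of level $j$} if it reads no bit of $q_{<j}$. It is an \emph{exit test of level $j$} if it reads no bit of $p_{<j}$. Each test is given with one designated type and level.
\end{definition}

In particular, any branching program can serve as a test of level $0$.

\begin{theorem}\label{thm:sim}
For $j\in[m]$, let $\Lambda_j>0$, let $g_j,h_j:[K^j]\to[-2\Lambda_j,2\Lambda_j]$, and define
\[
Q_j(p,q)=\Lambda_j(q_j-p_j)^2+(q_j-p_j)\bigl(g_j(p_{<j})+h_j(q_{<j})\bigr).
\]
Let $T_i$ be tests of levels $\ell_i$ whose sizes sum to at most an integer $s\ge1$. Let $\lambda_i$ be real numbers with
\begin{equation}\label{eqn:budget}
\sum_{i\,:\,\ell_i\le j}|\lambda_i|\le\Lambda_j\qquad\text{for all }j\in[m].
\end{equation}
Then the $n\times n$ matrix
\[
C(p,q)=\sum_{j\in[m]}Q_j(p,q)+\sum_i\lambda_iT_i(p,q)
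\]
has a network of size at most $(20ms)^{m+2}Kn$.
\end{theorem}

\subsection{Construction of the network}\label{subsec:simproof}
Put $L=2ms$. A path will carry a position $z\in[0,K-1]^m$ from the digits of $p$ to the digits of $q$. Each of its $mL$ \emph{moves} changes one coordinate, according to the following fixed schedule.
\begin{itemize}
\item First come the \emph{entry phases} $j=m-1,m-2,\ldots,0$. Entry phase $j$ has $s$ rounds. In a round, each of the digits $j,\ldots,m-1$ moves once.
\item Next comes a \emph{middle phase}, in which each digit $j$ moves $L-2(j+1)s$ times.
\item Last come the \emph{exit phases} $j=0,1,\ldots,m-1$. Exit phase $j$ has the same moves as entry phase $j$.
\end{itemize}
Every digit moves exactly $L$ times. Digit $j$ makes its first move in entry phase $j$, and no lower digit moves until that phase is over. It makes its last move in exit phase $j$, and all lower digits have finished before that phase begins.

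Assign each test to the phase of its type and level. Chain the tests of a phase into one \emph{phase program}, by identifying the accepting and rejecting nodes of each test with the start node of the next. Those of the last test become a single final node. An edge that entered the accepting node of $T_i$ receives weight $\lambda_i$, and all other edges receive weight zero. The program of a phase without tests consists of the final node alone. Each phase program has at most $s$ nodes.

\begin{algorithm}[Network for Theorem~\ref{thm:sim}]\label{alg:net}\hspace{0cm}
\begin{enumerate}
\item Create a node $(r,t,z,\sigma)$ for each choice of the following.
\begin{itemize}
\item A residue vector $r\in[10L]^m$ and a time $t\in\{0,\ldots,mL\}$.
\item A position $z\in[0,K-1]^m$ with $z_j\in\mathbb{Z}+\tau_j r_j/L$ for all $j$, where $\tau_j$ is the number of moves of digit $j$ among the first $t$ moves.
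\item A node $\sigma$ of the program of the phase that contains move $t+1$. For $t=mL$, $\sigma$ is a fixed dummy symbol.
\end{itemize}
\item Suppose that move $t+1$ is the $\tau$-th move of digit $j$. A \emph{claim} at $(r,t,z,\sigma)$ is a pair $(a,b)\in[K]^2$ whose difference $u=b-a$ satisfies
\[
u\equiv r_j \pmod{10L},\qquad z_j=a+(\tau-1)u/L .
\]
For each claim, add an edge to $(r,t+1,z',\sigma')$. Here $z'_j=a+\tau u/L$, the other coordinates are unchanged, and $\sigma'$ is given by step 4.
\item The \emph{digit weight} of this edge is $\Lambda_ju^2/L$. If $\tau=1$, add $u\,g_j(z_{<j})$ to it, and if $\tau=L$, add $u\,h_j(z_{<j})$. Here $z_{<j}=\sum_{i<j}z_iK^i$, which lies in $[K^j]$ in both cases.
\item During this move, the bits of $p_j$ and $q_j$ are \emph{available}, and their values are taken from $a$ and $b$. In entry phase $\ell$ the bits of $p_{<\ell}$ are also available, and in exit phase $\ell$ so are the bits of $q_{<\ell}$. Their values are taken from $z_{<\ell}$. If $\sigma$ reads an available bit, follow the corresponding program edge to $\sigma'$ and add its weight to the network edge. Otherwise let $\sigma'=\sigma$. If the move ends a phase, replace $\sigma'$ by the start node of the next phase program, or by the dummy symbol.
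\item For each $r$, join row $p$ to the node at time $0$ with position $(p_0,\ldots,p_{m-1})$ and with $\sigma$ at the start node. Join each node at time $mL$ to the column whose digits are its position, which is integral. These edges have weight zero.
\end{enumerate}
\end{algorithm}

Consider any path from row $p$ to column $q$. The schedule guarantees that
\begin{equation}\label{eqn:exact}
z_{<\ell}=p_{<\ell}\ \text{in entry phase $\ell$},\qquad z_{<\ell}=q_{<\ell}\ \text{in exit phase $\ell$}.
\end{equation}
Call digit $j$ \emph{steady} on the path if all its $L$ claims have the same difference.

\begin{lemma}\label{lem:digit}
On a path from row $p$ to column $q$, let $\omega_j$ be the total digit weight of the moves of digit $j$. If digit $j$ is steady, then all its claims equal $(p_j,q_j)$ and $\omega_j=Q_j(p,q)$. Otherwise, $\omega_j\ge Q_j(p,q)+\Lambda_j$.
\end{lemma}
\begin{proof}
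Let $u_1,\ldots,u_L$ be the differences of the claims. The $\tau$-th move adds $u_\tau/L$ to $z_j$, so their mean is $\bar u=q_j-p_j$. By step 3 and (\ref{eqn:exact}),
\begin{equation}\label{eqn:excess}
\omega_j-Q_j(p,q)=\frac{\Lambda_j}{L}\sum_{\tau=1}^L(u_\tau-\bar u)^2+(u_1-\bar u)g_j(p_{<j})+(u_L-\bar u)h_j(q_{<j}).
\end{equation}
If the digit is steady, the right-hand side is zero. Moreover, $z_j=p_j+(\tau-1)\bar u/L$ before the $\tau$-th move, so step 2 forces $a=p_j$ and $b=q_j$.

Otherwise, let $\Delta=\max_\tau u_\tau-\min_\tau u_\tau>0$. All the $u_\tau$ are congruent modulo $10L$, and hence $\Delta\ge10L$. The largest and the smallest of them together contribute at least $\Delta^2/2$ to the sum of squares. Each of the last two terms in (\ref{eqn:excess}) is at least $-2\Lambda_j\Delta$. Therefore
\[
\omega_j-Q_j(p,q)\ge\Lambda_j\Delta\Bigl(\frac{\Delta}{2L}-4\Bigr)\ge\Lambda_j\Delta\ge\Lambda_j. \qedhere
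\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The graph is acyclic, since every move increases $t$. For fixed $r$ and $t$ there are at most $n$ positions and $s$ program nodes. At a given node a claim is determined by its difference, so there are fewer than $2K$ claims. The size is thus at most
\[
(10L)^m\,(mL\cdot ns\cdot2K+2n)\le(20ms)^{m+2}Kn .
\]

Now fix a path from $p$ to $q$. Every bit that a phase program can read is available at some move of each round of its phase. Hence the program advances at least once per round until it reaches its final node, and it does so within the $s$ rounds. It follows that the weight of the path is
\[
\sum_j\omega_j+\sum_i\lambda_ib_i ,
\]
where $b_i\in\{0,1\}$ is the outcome of $T_i$ on the values supplied to it. A test of level $\ell$ takes values only from claims of digits $j\ge\ell$ and from $z_{<\ell}$. By Lemma~\ref{lem:digit} and (\ref{eqn:exact}), we have $b_i=T_i(p,q)$ whenever all digits $j\ge\ell_i$ are steady.

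If every digit is steady, the path has weight exactly $C(p,q)$. Such a path exists: choose $r_j\equiv q_j-p_j\pmod{10L}$ and claim $(p_j,q_j)$ at every move of digit $j$.

If some digit is not steady, let $j^*$ be the highest such digit. Only tests of level at most $j^*$ can have a wrong outcome. By (\ref{eqn:budget}), these errors lower the weight by at most $\Lambda_{j^*}$. By Lemma~\ref{lem:digit}, $\sum_j\omega_j\ge\sum_jQ_j(p,q)+\Lambda_{j^*}$. So the path has weight at least $C(p,q)$, and the distance from $p$ to $q$ is $C(p,q)$.
\end{proof}

\section{Complexity of the minimum extension problem}\label{sec:complexity}
Section~\ref{subsec:unweighted} removes the weights from the simulation. Section~\ref{subsec:tight} proves the main hardness result. Section~\ref{subsec:np} gives the weaker bound that needs only $\mathrm P\ne\mathrm{NP}$.

\subsection{Simulation by unweighted systems}\label{subsec:unweighted}
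With $n=K^m$ as before, let
\[
\delta(p,q)=\sum_{j\in[m]}(q_j-p_j)^2 .
\]
This function takes values in $[mK^2]$. Let $\theta$ be its most frequent value on $[n]^2$, the smallest one in case of a tie. Then the set $X=\{(p,q):\delta(p,q)=\theta\}$ satisfies
\begin{equation}\label{eqn:sphere}
|X|\ge\frac{n^2}{mK^2}.
\end{equation}

\begin{definition}[Relation associated with a function]
For $F:[n]^2\to\{0,1\}$, let
\[
S_F=\{(p,q):\delta(p,q)<\theta\}\ \cup\ \{(p,q)\in X:F(p,q)=1\}.
\]
\end{definition}

\begin{theorem}\label{thm:unweighted}
If $F$ has a branching program of size at most $s$, then $S_F$ has a rectifier network of size at most $(20ms)^{m+4}K^3n$.
\end{theorem}
\begin{proof}
Apply Algorithm~\ref{alg:net} with $\Lambda_j=1$ and $g_j=h_j=0$. Use a single entry test of level $0$ that computes $1-F$ and has coefficient $1$. The result is a network for $C=\delta+1-F$ whose weights are nonnegative multiples of $1/L$. Note that $C(p,q)\le\theta$ exactly when $(p,q)\in S_F$.

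Replace each node $v$ by copies $(v,w)$ for $w\in\{0,1/L,\ldots,\theta\}$. Replace each edge $(v,v')$ of weight $c$ by the edges from $(v,w)$ to $(v',w+c)$ with $w+c\le\theta$, all of weight zero. Keep only the copy $(p,0)$ of each row, and merge all copies of each column. Now $p$ reaches $q$ exactly when the original network has a path from $p$ to $q$ of weight at most $\theta$. The size grows by a factor of at most $L\theta+1\le2m^2sK^2\le(20ms)^2K^2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:unweighted} limits what lower bound methods for rectifier networks can currently achieve. For fixed $m$, a proof that $\rho(S_F)>n^{1+4/m}$ is also a proof that $F$ needs branching programs of size at least $K^{1/(m+4)}/(20m)$. This is exponential in the number $2m\log K$ of input bits of $F$.
\end{remark}

\subsection{Hardness within a nearly linear factor}\label{subsec:tight}
A family of efficiently computable functions $F_k:\{0,1\}^\kappa\to\{0,1\}$, with a randomly generated key $k$ for each length $\kappa$, is \emph{pseudorandom} if no randomized algorithm that runs in time polynomial in $\kappa$ can distinguish oracle access to $F_k$ from oracle access to a uniformly random function with non-negligible advantage.

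\begin{assumption}\label{asm:prf}
There are a pseudorandom family and a positive integer $\gamma$ such that, for all large $\kappa$, every $F_k$ has a branching program of size at most $\kappa^\gamma$.
\end{assumption}

Naor and Reingold \cite{NR} construct pseudorandom functions with polynomial-size threshold circuits of constant depth, assuming either the hardness of factoring Blum integers or the decisional Diffie--Hellman assumption. Such circuits can be converted into polynomial-size formulas, and hence into polynomial-size branching programs. Either hypothesis therefore implies Assumption~\ref{asm:prf}.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{asm:prf} holds, and fix $0<\varepsilon<1/2$. Given an unweighted bipartite system $G$ on $N$ variables, no randomized polynomial-time algorithm can distinguish
\[
\rho(G)\le N^{1+\varepsilon}\qquad\text{from}\qquad\rho(G)\ge N^{2-\varepsilon}.
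\]
Moreover, no such algorithm approximates $\rho(G)$ within $N^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
Suppose that an algorithm $\mathcal A$ distinguishes the two cases. Fix an integer $m>4/\varepsilon$. Given $\kappa$, let $K$ be the least power of two with $K\ge(20m\kappa^\gamma)^{m+4}$, and put $n=K^m$ and $N=2n$. Then $n$ is bounded by a polynomial in $\kappa$. In particular, $2\log n\le\kappa$ for large $\kappa$.

Given an oracle on $\{0,1\}^\kappa$, let $F(p,q)$ be its answer on the bits of $p$ and $q$ padded with zeros. We query all $n^2$ values, construct $S_F$, and run $\mathcal A$ on the system of $S_F$. This takes time polynomial in $\kappa$.

If the oracle is $F_k$, then $F$ has a branching program of size at most $\kappa^\gamma$. By Theorem~\ref{thm:unweighted}, $S_F$ has a rectifier network of size at most
\begin{equation}\label{eqn:yes}
K^4n=n^{1+4/m}\le N^{1+\varepsilon}.
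\end{equation}

If the oracle is uniformly random, then $S_F$ is uniformly distributed over $2^{|X|}$ distinct relations. Put $R=n^2/K^3$, which lies between $n$ and $n^2$. By Lemma~\ref{lem:count} and (\ref{eqn:sphere}),
\begin{equation}\label{eqn:no}
\Pr[\rho(S_F)\le R]\le(5n^2)^{2R}\,2^{-|X|}\le2^{R\,(2\log(5n^2)-K/m)} .
\end{equation}
This tends to zero, because $\log n=m\log K$ and $m$ is fixed. Also, $R=n^{2-3/m}\ge N^{2-\varepsilon}$ for large $\kappa$.

Thus $\mathcal A$ reports the first case with probability at least $2/3$ for the pseudorandom oracle, and with probability at most $1/3+o(1)$ for the random oracle. This contradicts Assumption~\ref{asm:prf}.

Finally, an approximation within $N^{1-\varepsilon}$ would separate $\rho(G)\le N^{1+\varepsilon/3}$ from $\rho(G)\ge N^{2-\varepsilon/3}$, which has just been excluded.
\end{proof}

By Remark~\ref{rmk:trivial}, the exponent cannot be increased. The small instances in the proof have small rectifier networks, while most of the random instances have no short description of any kind. The result therefore extends to other measures of size. An \emph{activity-on-arc diagram} for $S$ is an acyclic graph with one activity arc for each variable and any number of dummy arcs. The head of one activity must reach the tail of another exactly when they are a row $p$ and a column $q$ with $(p,q)\in S$.

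\begin{corollary}\label{cor:other}
Under Assumption~\ref{asm:prf}, Theorem~\ref{thm:hard} remains true if $\rho$ is replaced by any of the following:
\begin{enumerate}
\item the least size of a rectifier network;
\item the least number of dummy arcs in an activity-on-arc diagram;
\item the least bit length, with only nonzero coefficients listed, of a system of rational linear inequalities whose solution set projects onto that of $G$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the same instances. A rectifier network of size $M$ gives a diagram with $M$ dummy arcs: add an activity arc from a new start event to each row, and from each column to a new end event. It also gives a linear system of length $O((M+n)\log(M+n))$. So by (\ref{eqn:yes}) all three measures are $O(n^{1+4/m}\log n)$ in the pseudorandom case.

Consider the random case. The first measure is at least $\rho(S_F)$. In a diagram, a path from the head of a row activity to the tail of a column activity uses only dummy arcs, because there is no chain of three activities. Delete the activity arcs, join a new node for each row to the head of its activity, and join the tail of each column activity to a new node for that column. This gives a rectifier network, so the second measure is at least $\rho(S_F)-N$. Finally, distinct relations have distinct solution sets, so the third measure is at most $R$ with probability at most $2^{R+1-|X|}=o(1)$. Together with (\ref{eqn:no}), all three measures exceed $R-N$ with probability $1-o(1)$. Since $m>4/\varepsilon$, these bounds give the required gap for large $\kappa$.
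\end{proof}

\subsection{NP-hardness within a square-root factor}\label{subsec:np}
For a nonempty relation $A\subseteq[a]^2$, let $\beta(A)$ be the least number of rectangles $U\times U'$ whose union is $A$. We use two published results.
\begin{itemize}
\item For every $\varepsilon>0$, it is NP-hard to approximate $\beta(A)$ within $a^{1-\varepsilon}$ \cite{CHHK}.
\item Fix $t\ge2$ and let $b$ be the $t$-th power of a prime. The norm graph of \cite{KRS} is a relation $B\subseteq[b]^2$ with $|B|\ge b^{2-1/t}$ that contains no $t\times(t!+1)$ rectangle. It can be constructed in time polynomial in $b$.
\end{itemize}
Let $B\otimes A$ relate $(i,u)$ to $(j,v)$ when $(i,j)\in B$ and $(u,v)\in A$. The lower bound below is the direct product theorem of Find et al.\ \cite{Find}. We give a proof to confirm that it holds for arbitrary extensions.

\begin{lemma}\label{lem:product}
If $B\subseteq[b]^2$ contains no $(k+1)\times(k+1)$ rectangle, where $k\ge1$, then
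\[
\beta(A)\,|B|/k^2\ \le\ \rho(B\otimes A)\ \le\ \beta(A)\,(|B|+2ab).
\]
\end{lemma}
\begin{proof}
For each rectangle $U\times U'$ in a cover of $A$, take a new copy of the bipartite graph $B$. Join each row $(i,u)$ with $u\in U$ to the copy of $i$, and join the copy of $j$ to each column $(j,v)$ with $v\in U'$. This proves the upper bound.

For a node $w$ of an extension, let $I(w)$ be the set of $i$ such that some row $(i,u)$ reaches $w$. Let $J(w)$ be the set of $j$ such that $w$ reaches some column $(j,v)$. Then $I(w)\times J(w)\subseteq B$. Call an edge $(w,w')$ \emph{narrow} if $|I(w)|\le k$ and $|J(w')|\le k$.

Every path from a row to a column has a narrow edge. Indeed, its first node has $|I|=1$, so we may take the last node $w$ before the column with $|I(w)|\le k$. The next node $w'$ either is the column or has $|I(w')|>k$. In both cases $|J(w')|\le k$.

Fix $(i,j)\in B$. Each narrow edge $(w,w')$ with $i\in I(w)$ and $j\in J(w')$ defines the rectangle
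\[
\{u:(i,u)\text{ reaches }w\}\times\{v:w'\text{ reaches }(j,v)\}\subseteq A .
\]
These rectangles cover $A$, so there are at least $\beta(A)$ such edges. A narrow edge is counted for at most $k^2$ pairs $(i,j)$, and the lower bound follows.
\end{proof}

\begin{theorem}\label{thm:np}
For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate $\rho(G)$ within $N^{1/2-\varepsilon}$, even for unweighted bipartite systems.
\end{theorem}
\begin{proof}
Fix an integer $t\ge2/\varepsilon$. Given $A\subseteq[a]^2$, use Bertrand's postulate to choose a norm graph $B$ with $a\le b\le4^ta$. The system of $B\otimes A$ has $N=2ab=O(a^2)$ variables. Lemma~\ref{lem:product} with $k=t!$ gives
\[
\beta(A)\,b^{2-1/t}/(t!)^2\le\rho(B\otimes A)\le3\beta(A)\,b^2 .
\]
An approximation of $\rho$ within $N^{1/2-\varepsilon}$ thus determines $\beta(A)$ within a factor $O(a^{1-2\varepsilon+1/t})$. This is less than $a^{1-\varepsilon}$ for large $a$.
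\end{proof}

\section{Extensions of systems with polynomial time lags}\label{sec:poly}
The hardness proof used only a test of level $0$. Tests of higher levels allow Theorem~\ref{thm:sim} to be applied to explicit systems. Section~\ref{subsec:prep} shows that a polynomial close to $(q-p)^2$ has a small network, and that every polynomial has a nearly constant mixed derivative on most squares. Section~\ref{subsec:poly} combines these facts. Throughout, $D\ge2$ is fixed and $K\ge 2$ is a power of two.

\subsection{Preparatory results}\label{subsec:prep}

\begin{lemma}\label{lem:block}
Let $b=K^\mu$ with $\mu\ge1$, and suppose that for $p,q\in[b]$,
\[
C(p,q)=(q-p)^2+\sum_{\substack{\alpha,\beta\ge1\\ \alpha+\beta\le D}}e_{\alpha\beta}\,p^\alpha q^\beta,
\qquad |e_{\alpha\beta}|\le\frac{b^{2-\alpha-\beta}}{D^4K^2}.
\]
Then $C$ has a network of size at most $(20\mu s)^{\mu+2}Kb$, where $s=D^2(D+2)(\log b)^D$.
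\end{lemma}
\begin{proof}
Expanding in digits gives
\[
(q-p)^2=\sum_{j\in[\mu]}\Bigl(K^{2j}(q_j-p_j)^2+2K^j(q_j-p_j)(q_{<j}-p_{<j})\Bigr).
\]
This is $\sum_jQ_j$ with $\Lambda_j=K^{2j}$ and $h_j(x)=-g_j(x)=2K^jx$. These functions are bounded by $2\Lambda_j$ on $[K^j]$.

Next write $p$ and $q$ in binary and expand each monomial $p^\alpha q^\beta$. There is one term for each ordered choice of $\alpha$ bits of $p$ and $\beta$ bits of $q$. The term is a power of two times the conjunction of the chosen bits, and this conjunction has a branching program of size at most $D+2$. The sizes of all these programs sum to at most $s$.

For a given term, let $i$ be the lowest digit that contains a chosen bit of $p$, and let $i'$ be the lowest digit that contains a chosen bit of $q$. The conjunction is a test of level $\max(i,i')$. It is an entry test if $i'\ge i$, and an exit test otherwise.

A term has level at most $j$ only if it uses a bit of $p$ and a bit of $q$ from the digits $0,\ldots,j$. The place values of the bits in these digits sum to less than $K^{j+1}$, and all place values sum to less than $b$. So the absolute coefficients of the terms of level at most $j$ sum to at most
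\[
\sum_{\alpha,\beta}|e_{\alpha\beta}|\cdot\alpha K^{j+1}b^{\alpha-1}\cdot\beta K^{j+1}b^{\beta-1}
\le\sum_{\alpha,\beta}\frac{\alpha\beta}{D^4}K^{2j}\le\Lambda_j .
\]
This is (\ref{eqn:budget}), and Theorem~\ref{thm:sim} applies.
\end{proof}

Now let $n=K^m$, and set
\[
\eta=\frac{1}{2^{D+1}D^5K^2}.
\]
For $b\in\{1,K,\ldots,K^m\}$, a \emph{$b$-square} is a set $\xi+[b]^2\subseteq[n]^2$ whose corner $\xi$ has both coordinates divisible by $b$. Given a real polynomial $W(p,q)$, call the square \emph{regular} if
\begin{equation}\label{eqn:regular}
|\partial_pU(\xi)|\le\frac{\eta}{b}|U(\xi)|\quad\text{and}\quad|\partial_qU(\xi)|\le\frac{\eta}{b}|U(\xi)|
\end{equation}
hold for $U=W$ and for every partial derivative $U$ of $W$ of any order.

\begin{lemma}\label{lem:regular}
If $W$ has degree at most $D$, then $O_D(K^2n/b)$ of the $b$-squares are not regular. The bound does not depend on the coefficients of $W$.
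\end{lemma}
\begin{proof}
There are $O_D(1)$ nonzero choices of $U$. Fix one, and fix one of the $n/b$ possible values of the second coordinate $\xi_2$. Put $f(p)=U(p,\xi_2)$. If $f$ is constant, the first inequality in (\ref{eqn:regular}) holds on this whole line. Otherwise $f$ has at most $D$ complex roots $\zeta$, counted with multiplicity, and
\[
\frac{f'(p)}{f(p)}=\sum_\zeta\frac1{p-\zeta}.
\]
The first inequality can then fail only if $\xi_1$ is within $Db/\eta$ of a root. At most $D(2D/\eta+1)=O_D(K^2)$ multiples of $b$ have this property. The second inequality is treated in the same way.
\end{proof}

\subsection{Size of the extension}\label{subsec:poly}

\begin{theorem}\label{thm:poly}
Let $P(p,q)$ be a real polynomial of total degree at most $D$, and let $n\ge4$. The system
\[
x_p-y_q\le P(p,q),\qquad p,q\in[n],
\]
has an acyclic extension with $n\,2^{O_D(\sqrt{\log n\log\log n})}$ relations. The bound does not depend on the coefficients of $P$.
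\end{theorem}
\begin{proof}
Let $W=\partial_p\partial_qP$. If $W$ is the zero polynomial, then $P(p,q)=f(p)+g(q)$, and one auxiliary node with $2n$ edges suffices. Assume that $W$ is nonzero, and first suppose that $n=K^m$.

Consider a regular $b$-square with corner $\xi$ and $b\ge K$. Repeated use of (\ref{eqn:regular}) gives
\[
|\partial_p^\alpha\partial_q^\beta W(\xi)|\le(\eta/b)^{\alpha+\beta}|W(\xi)|\qquad\text{for all }\alpha,\beta\ge0 .
\]
In particular $W(\xi)\ne0$, since otherwise all Taylor coefficients of $W$ would vanish. Taylor expansion of $P$ gives
\begin{equation}\label{eqn:taylor}
P(\xi_1+p,\xi_2+q)=f(p)+g(q)+W(\xi)\bigl(pq+Y(p,q)\bigr).
\end{equation}
Here $Y$ contains only monomials $p^\alpha q^\beta$ with $\alpha,\beta\ge1$ and $3\le\alpha+\beta\le D$. Their coefficients have absolute value at most $\eta\,b^{2-\alpha-\beta}$.

If $W(\xi)<0$, then, apart from terms in $p$ alone or $q$ alone, (\ref{eqn:taylor}) is a positive multiple of
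\[
(q-p)^2-2Y(p,q).
\]
If $W(\xi)>0$, reverse the order of the columns by substituting $b-1-q$ for $q$. In the same sense, (\ref{eqn:taylor}) becomes a positive multiple of
\[
(q-p)^2+2Y(p,b-1-q).
\]
In both cases, the binomial theorem bounds the absolute coefficient of $p^\alpha q^\beta$ in the second summand by
\[
2D\,2^D\eta\,b^{2-\alpha-\beta}=\frac{b^{2-\alpha-\beta}}{D^4K^2}.
\]
Its terms with $\beta=0$ depend on $p$ alone and can be removed. Put $s=D^2(D+2)(m\log K)^D$. By Lemma~\ref{lem:block}, the restriction of $P$ to the square has a network of size at most $(20ms)^{m+2}Kb$. A $1$-square needs a single edge, so it satisfies the same bound whether or not it is regular.

Start with $[n]^2$, and split each square of side greater than one that is not regular into $K^2$ equal squares, until no such square remains. A final $b$-square with $b<n$ arises from a $Kb$-square that is not regular. By Lemma~\ref{lem:regular}, there are $O_D(K^3n/b)$ final $b$-squares for each of the $m+1$ values of $b$. The final squares partition $[n]^2$, so the union of their networks is a network for $P$. Its size is
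\begin{equation}\label{eqn:total}
O_D\bigl((m+1)\,K^4\,(20ms)^{m+2}\,n\bigr).
\end{equation}

For general $n$, choose $\log K=\lceil\sqrt{\log n\log\log n}\,\rceil$ and $m=\lceil\log n/\log K\rceil$. Build the network for $K^m\le Kn$ rows and columns, and delete those that are not needed. We have $m=O(\sqrt{\log n/\log\log n})$ and $\log(20ms)=O_D(\log\log n)$. Substituting in (\ref{eqn:total}) gives the stated bound.
\end{proof}

\begin{remark}
Some hypothesis on the time lags is necessary. By Lemma~\ref{lem:dist}, each entry of a finite matrix is a sum of edge weights of any extension. A matrix whose entries are linearly independent over the rationals therefore needs $n^2$ relations, and such matrices lie arbitrarily close to every polynomial matrix.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
Auxiliary variables can shorten a precedence relation system by almost a factor of $N$. They do so for every bipartite system whose time lags are a polynomial of fixed degree in the two indices. They also allow a sparse system to carry out the computation of a small branching program. If pseudorandom functions with such programs exist, this makes even the largest savings impossible to detect in polynomial time. The equivalent reduction of \cite{Sou}, which uses no auxiliary variables, then has the best possible approximation guarantee up to a factor $N^\varepsilon$.

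We have not shown that the factor $N^{1-\varepsilon}$ is NP-hard. Under $\mathrm P\ne\mathrm{NP}$ alone, the best achievable exponent is only placed between $1/2$ and $1$. It also remains open whether the bound in Theorem~\ref{thm:poly} can be lowered to $n(\log n)^{O_D(1)}$ for every degree $D$.

\end{document}
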